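# A classification-free proof of the stationary point conditions for the FB merit function on symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Chang and Chen proved that the stationary points of the Fischer–Burmeister merit function solve the symmetric cone complementarity problem under a column monotonicity or Cartesian $P_0$ assumption. Their proof depends on the classification of simple Euclidean Jordan algebras. We give a short proof of the same theorem, in which one identity for the quadratic representation replaces the case analysis. The differentiability of the merit function and its gradient formula are proved along the way, so that only basic textbook facts are quoted.

*Keywords:* Fischer–Burmeister merit function; Symmetric cones; Stationary points; Quadratic representation

## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$, and let $F,G:\mathbb V\to\mathbb V$ be differentiable. The symmetric cone complementarity problem (SCCP) asks for $\zeta\in\mathbb V$ with

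$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

Nonlinear, second-order cone and semidefinite complementarity problems all have this form. One way to attack (1) is to take the Fischer–Burmeister (FB) function and its merit function,

$$\phi_{\rm FB}(x,y):=(x^2+y^2)^{1/2}-x-y,\qquad \psi_{\rm FB}(x,y):=\tfrac12\|\phi_{\rm FB}(x,y)\|^2,$$

and to apply a descent method to

$$\min_{\zeta\in\mathbb V}\ \Psi_{\rm FB}(\zeta):=\psi_{\rm FB}(F(\zeta),G(\zeta)). \tag{2}$$

This problem is nonconvex in general, so one needs to know when its stationary points solve (1).

Such conditions were given by Facchinei and Soares [3], among others, for the nonnegative orthant, by Tseng [12] for the semidefinite cone, and by Chen and Tseng [1] for second-order cones. For general symmetric cones, Liu, Zhang and Wang [9] proved that $\psi_{\rm FB}$ is differentiable, and its gradient was shown to be Lipschitz continuous in [7,11]. Pan, Chang and Chen [10, Theorem 3.1] then proved that every stationary point of (2) solves (1) if $\nabla F$ and $-\nabla G$ are column monotone, or if $\nabla G$ is invertible and $\nabla G^{-1}\nabla F$ has the Cartesian $P_0$-property.

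Theirs is the only earlier proof of the general theorem that we know. Its main task is to determine the sign of $\langle\nabla_x\psi_{\rm FB},\nabla_y\psi_{\rm FB}\rangle$. This is done through an operator inequality, which is verified using the classification of simple algebras. Rank two is handled by a long computation modelled on [5, Prop. 3.4]. Higher rank is handled by carrying the trace computation of [12, Lemma 6.3(c)] over to complex, quaternionic and octonionic matrices. The proof also quotes the gradient formula and an equality case from [9,11], the Löwner–Heinz inequality from [8], and the description of the zeros of $\phi_{\rm FB}$ from [6].

In this note we prove the full theorem without the classification, the operator inequality or the Peirce decomposition. Write $z=(x^2+y^2)^{1/2}$ and $\phi=\phi_{\rm FB}(x,y)$, and let $w$ solve $z\circ w=\phi$. We show that

$$4\langle\nabla_x\psi_{\rm FB}(x,y),\nabla_y\psi_{\rm FB}(x,y)\rangle=\langle\phi^2,w^2\rangle+2\langle\mathcal P(w)(z-x),\,z-y\rangle, \tag{3}$$

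where $\mathcal P$ is the quadratic representation. Each term on the right is an inner product of two elements of $\mathcal K$, and so is nonnegative. Identity (3) is an intrinsic version of Tseng's computation. For real symmetric matrices, its last term is the squared norm that is discarded in the proof of [10, Prop. 3.2]. Expressing that term through $\mathcal P$ lets us treat all algebras at once. We also give direct proofs of what we need from [6,8,9,11].

## 2. Preliminaries

Our reference for Jordan algebras is Faraut and Korányi [4]. A *Euclidean Jordan algebra* is a finite-dimensional real inner product space $\mathbb V$ with a commutative bilinear product $\circ$ and a unit $e$, such that $x\circ(x^2\circ y)=x^2\circ(x\circ y)$ and

$$\langle x\circ y,u\rangle=\langle y,x\circ u\rangle\qquad\forall x,y,u\in\mathbb V.$$

We use the last rule without further mention. The inner product may be the trace inner product of [10] or any other one obeying this rule, and $\mathbb V$ need not be simple. Put $\mathcal K:=\{x^2\mid x\in\mathbb V\}$, and define the symmetric operators

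$$\mathcal L(x)u:=x\circ u,\qquad \mathcal P(x):=2\mathcal L(x)^2-\mathcal L(x^2).$$

For real symmetric matrices, $\mathcal P(x)u=xux$.

We quote three facts. They belong to the basic theory showing that $\mathcal K$ is a symmetric cone, and none depends on the classification.

* **(F1)** Each $x\in\mathbb V$ has a spectral decomposition $x=\sum_j\lambda_jc_j$, where $\lambda_j\in\mathbb R$, $c_j^2=c_j\ne0$, $c_i\circ c_j=0$ for $i\neq j$, and $\sum_jc_j=e$ [4, Theorem III.1.2]. Hence $x\in\mathcal K$ if and only if all $\lambda_j\ge0$, and in that case $x^{1/2}=\sum_j\sqrt{\lambda_j}\,c_j\in\mathcal K$.
* **(F2)** $\mathcal K$ is a closed convex self-dual cone [4, Theorem III.2.1]. In particular, $\langle a,b\rangle\ge0$ for $a,b\in\mathcal K$.
* **(F3)** $\mathcal P(w)\mathcal K\subseteq\mathcal K$ for every $w\in\mathbb V$. This is [4, Prop. III.2.2] for invertible $w$, and follows for all $w$ by continuity.

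For $a\in\mathcal K$, (F2) gives $\langle u,\mathcal L(a)u\rangle=\langle a,u^2\rangle\ge0$. Thus $\mathcal L(a)$ is positive semidefinite, and therefore

$$a\in\mathcal K,\quad\langle a,u^2\rangle=0\quad\Longrightarrow\quad a\circ u=0. \tag{4}$$

Given $x,y\in\mathbb V$, we always write $z:=(x^2+y^2)^{1/2}$ and $\phi:=z-x-y$. Part (a) of the next lemma is a special case of the Löwner–Heinz inequality [8]. We prove it by the eigenvector argument familiar from matrix theory.

**Lemma 2.1.** *For all $x,y\in\mathbb V$:*

(a) *$z\pm x\in\mathcal K$ and $z\pm y\in\mathcal K$;*

(b) *if $z\circ u=0$, then $x\circ u=y\circ u=0$;*

(c) *there is $w\in\mathbb V$ with $z\circ w=\phi$.*

**Proof.** (a) By symmetry it is enough to treat $z-x$. If $z-x\notin\mathcal K$, then $(z-x)\circ c=\lambda c$ for some $\lambda<0$ and some idempotent $c\neq0$. Hence $\langle z-x,c\rangle=\lambda\|c\|^2<0$. Moreover,

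$$0\le\langle y^2,c\rangle=\langle(z+x)\circ(z-x),c\rangle=\lambda\langle z+x,c\rangle,$$

so $\langle z+x,c\rangle\le0$. Adding gives $\langle z,c\rangle<0$, contrary to (F2).

(b) The two numbers $\langle z\pm x,u^2\rangle$ are nonnegative by (a), and their sum is $2\langle z\circ u,u\rangle=0$. By (4), $(z+x)\circ u=0$, so $x\circ u=0$. The same argument applies to $y$.

(c) For $u\in\ker\mathcal L(z)$, part (b) gives $\langle\phi,u\rangle=\langle e,\phi\circ u\rangle=0$. Since $\mathcal L(z)$ is symmetric, $\phi$ lies in its range. □

We end the section with the gradient formula of [9, Lemma 12], in a form that does not require $z$ to be invertible.

**Lemma 2.2.** *The function $\psi_{\rm FB}$ is differentiable at every $(x,y)$. For any $w$ with $z\circ w=\phi$,*

$$\nabla_x\psi_{\rm FB}(x,y)=(x-z)\circ w,\qquad\nabla_y\psi_{\rm FB}(x,y)=(y-z)\circ w.$$

**Proof.** Fix $x,y$. For $h,k\in\mathbb V$ with $\varepsilon:=\|h\|+\|k\|\le1$, put $z':=((x+h)^2+(y+k)^2)^{1/2}$ and $d:=z'-z$. Then

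$$(z+z')\circ d=2z\circ d+d^2=2x\circ h+2y\circ k+h^2+k^2. \tag{5}$$

Let $c$ be the sum of the spectral idempotents of $z$ with eigenvalue zero, with $c=0$ if there are none. Then $z+c-\mu e\in\mathcal K$ for some $\mu>0$. Also $z\circ c=0$, so $x\circ c=y\circ c=0$ by Lemma 2.1(b). Taking the inner product of (5) with $d$ and with $c$ gives

$$\langle z,d^2\rangle\le\langle z+z',d^2\rangle\le C\varepsilon\|d\|,\qquad \langle c,d^2\rangle=\langle c,h^2+k^2\rangle\le C\varepsilon^2,$$

where $C$ does not depend on $h,k$. Hence $\mu\|d\|^2\le\langle z+c,d^2\rangle\le C\varepsilon\|d\|+C\varepsilon^2$, which forces $\|d\|=O(\varepsilon)$.

Taking the inner product of (5) with $w/2$ now gives

$$\langle\phi,d\rangle=\langle x\circ w,h\rangle+\langle y\circ w,k\rangle+O(\varepsilon^2).$$

Since $\phi_{\rm FB}(x+h,y+k)=\phi+d-h-k$, we conclude that

$$\begin{aligned}\psi_{\rm FB}(x+h,y+k)-\psi_{\rm FB}(x,y)&=\langle\phi,d-h-k\rangle+O(\varepsilon^2)\\&=\langle(x-z)\circ w,h\rangle+\langle(y-z)\circ w,k\rangle+O(\varepsilon^2).\qquad\square\end{aligned}$$

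## 3. Main result

The following proposition has the content of [10, Prop. 3.3], and the first assertion in (a) is due to Gowda, Sznajder and Tao [6, Prop. 6]. Its proof replaces Lemma 3.1, Corollary 3.1 and Propositions 3.1–3.3 of [10].

**Proposition 3.1.** *Let $x,y\in\mathbb V$.*

(a) *If $\phi_{\rm FB}(x,y)=0$, then $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. Moreover, $\nabla_x\psi_{\rm FB}(x,y)=\nabla_y\psi_{\rm FB}(x,y)=0$.*

(b) *If $\phi_{\rm FB}(x,y)\ne0$, then $\langle\nabla_x\psi_{\rm FB}(x,y),\nabla_y\psi_{\rm FB}(x,y)\rangle>0$.*

**Proof.** Put $a:=z-x$ and $b:=z-y$. Both lie in $\mathcal K$ by Lemma 2.1(a). Since $x^2+y^2=z^2$,

$$\phi^2=2z^2-2z\circ x-2z\circ y+2x\circ y=2\,a\circ b. \tag{6}$$

(a) If $\phi=0$, then $x=b\in\mathcal K$ and $y=a\in\mathcal K$, and $\langle x,y\rangle=\langle e,a\circ b\rangle=0$ by (6). Lemma 2.2 with $w=0$ shows that both gradients vanish.

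(b) Take $w$ as in Lemma 2.1(c). The definition of $\mathcal P(w)$ gives

$$\langle\mathcal P(w)a,b\rangle=2\langle a\circ w,b\circ w\rangle-\langle a\circ b,w^2\rangle.$$

By Lemma 2.2 and (6), this is identity (3). By (F2) and (F3), $\langle\mathcal P(w)a,b\rangle\ge0$. With the spectral decomposition $\phi=\sum_j\lambda_jc_j$, we therefore have

$$4\langle\nabla_x\psi_{\rm FB}(x,y),\nabla_y\psi_{\rm FB}(x,y)\rangle\ \ge\ \langle\phi^2,w^2\rangle=\sum_j\lambda_j^2\langle c_j,w^2\rangle,$$

and every summand is nonnegative. Choose $j$ with $\lambda_j\ne0$. Then

$$\langle c_j\circ w,z\rangle=\langle c_j,\phi\rangle=\lambda_j\|c_j\|^2\neq0.$$

So $c_j\circ w\ne0$, and (4) shows that the $j$th summand is positive. □

Now let $\mathbb V=\mathbb V_1\times\cdots\times\mathbb V_m$ be an orthogonal direct product of Euclidean Jordan algebras, for instance the decomposition into simple factors used in [10]. Then $\mathcal K$ is the product of the cones of the factors, $\phi_{\rm FB}$ acts blockwise, and $\psi_{\rm FB}(x,y)=\sum_i\psi_{\rm FB}(x_i,y_i)$.

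Following [2,10], a linear map $\mathcal M:\mathbb V\to\mathbb V$ has the *Cartesian $P_0$-property* if every $u\neq0$ has a block $u_\nu\ne0$ with $\langle u_\nu,(\mathcal Mu)_\nu\rangle\ge0$. As usual, $\nabla F(\zeta)$ denotes the adjoint of the derivative of $F$ at $\zeta$. The passage from Proposition 3.1 to the theorem is the standard one, as in [3,10].

**Theorem 3.1** ([10, Theorem 3.1]). *Let $F,G:\mathbb V\to\mathbb V$ be differentiable, and assume either of the following.*

(a) *At each $\zeta\in\mathbb V$, the operators $\nabla F(\zeta)$ and $-\nabla G(\zeta)$ are column monotone, that is,*

$$\nabla F(\zeta)u-\nabla G(\zeta)v=0\ \Longrightarrow\ \langle u,v\rangle\ge0\qquad\forall u,v\in\mathbb V.$$

(b) *At each $\zeta\in\mathbb V$, the operator $\nabla G(\zeta)$ is invertible and $\nabla G(\zeta)^{-1}\nabla F(\zeta)$ has the Cartesian $P_0$-property.*

*Then all stationary points of* (2) *solve* (1).

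**Proof.** Let $\zeta$ be stationary. Put $x=F(\zeta)$, $y=G(\zeta)$, $p=\nabla_x\psi_{\rm FB}(x,y)$ and $q=\nabla_y\psi_{\rm FB}(x,y)$. By Lemma 2.2 and the chain rule,

$$\nabla F(\zeta)p+\nabla G(\zeta)q=0. \tag{7}$$

By Proposition 3.1(a), it suffices to show that the set $I:=\{i\mid\phi_{\rm FB}(x_i,y_i)\ne0\}$ is empty. Suppose it is not. Proposition 3.1, applied in each factor, gives

$$\langle p_i,q_i\rangle>0\quad(i\in I),\qquad p_i=q_i=0\quad(i\notin I). \tag{8}$$

In particular, $\langle p,q\rangle>0$ and $p\ne0$.

Under (a), equation (7) with $u=p$ and $v=-q$ gives $\langle p,q\rangle\le0$, a contradiction.

Under (b), equation (7) reads $\nabla G(\zeta)^{-1}\nabla F(\zeta)p=-q$. Since $p\neq0$, some block satisfies $p_\nu\ne0$ and $\langle p_\nu,q_\nu\rangle\le0$. This contradicts (8). □

As in [10], the hypothesis (a) or (b) is used only at the stationary point itself. The argument places no restriction on the rank or type of the factors, so it covers the nonnegative orthant, second-order cones, matrix cones and the exceptional cone in the same way.
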